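# A Short Proof of the Sample Size Bound for Edge and Triangle Counting in Online Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge and triangle counts are basic statistics of an online social network (OSN), and they must often be estimated from neighbor queries alone. Wu, Long, Fu and Chen proposed random walk estimators for both and stated a sample size bound for an $(\epsilon,\delta)$-approximation. Their proof treats the samples as independent draws from the stationary distribution. In this paper, we give a short proof of the bound in that model, with the same constants. One pointwise inequality replaces their three-case computation of a second moment, and their assumption on the minimum degree is not needed. We also show that the bound is false for consecutive steps of a single stationary walk. It holds for such a walk once the sample sizes and the gap between paired samples are adjusted by a uniform mixing time.

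**Keywords:** Graph sampling · Random walk · Triangle counting · Second moment method

## 1 Introduction

The number of triangles measures how strongly a network is clustered. It is hard to obtain for an OSN, whose interface typically reveals only the neighbors of a given user. Even the number of edges, which is needed to normalize a sampled triangle count, is then unknown.

Wu et al. [1] estimate both numbers from three sample averages. Two are ordinary means. The third averages a normalized count of common neighbors over pairs of samples, and its terms are dependent because the pairs overlap. Most of the proof of their accuracy guarantee [1, Theorem 2] concerns this average. Its second moment is divided into three cases, which lead to sums over two, four and three nodes. The first case is bounded under the assumption that all degrees are at least 2.

In this paper, we avoid these sums. Each term of the average is at most the inverse degree of *either* of its two samples. We can therefore remove any given pair of samples from the average at a small cost. What remains is independent of that pair, and only first moments have to be computed.

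The sampling model needs some care. The algorithm in [1] takes consecutive steps of one walk, but the variance computations there (Equations (20), (22), (25) and (26)) use independent samples. We treat the two readings separately.

Our contributions are as follows:

- We give a short proof of the bound of [1] for independent stationary samples, with its original constants and no minimum degree assumption (Theorem 1).
- We show that the same statement is false for a single stationary walk (Proposition 2). We then prove a version for that setting which depends on a uniform mixing time (Theorem 3).

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 gives the estimators and the main theorem, Section 5 treats a single walk, and Section 6 concludes. Appendix A contains the whole proof of the main theorem. Appendices B and C are not needed for it.

## 2 Related Work

Earlier analyses fall into two groups, according to whether the samples are independent or come from a trajectory.

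**Independent samples.** Katzir et al. [2] estimate the size of a network from collisions among stationary samples. Hardiman and Katzir [3] use common neighbors of far-apart samples instead, and this is the pair statistic of [1]. For plain collision counts, Benjamini and Morris [4, Lemma 2] obtain a variance bound of the same shape as ours by treating identical, overlapping and disjoint pairs separately.

Setting aside the terms that depend on a given term is a standard device of the second moment method [5, Chapter 4]. The inequality we use, that two nodes have no more common neighbors than either has neighbors, already appears in the third case of [1]. Our simplification is to apply it to the whole sum before taking any expectation.

**Samples from a trajectory.** Chen et al. [6] introduced the expanded Markov chain used in [1] and gave mixing time bounds for graphlet concentrations. Ben-Hamou et al. [7] estimate the number of edges from intersections of walks, and Bera and Seshadhri [8] count triangles in the random walk model. These results concern different estimators. In Section 5 we borrow two familiar ideas: separating nearby from distant times, as in [8], and using weakly joined cliques as an obstruction, as in [4,7].

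## 3 Problem, Background, and Sampling Model

Let $G=(V,E)$ be a simple graph with $N\ge1$ triangles. The goal is to estimate $N$ and $|E|$. Fix $d\in\{1,2,3\}$ and put $l=4-d$.

### 3.1 Subgraph Relationship Graphs

Put $G^{(1)}=G$. For $d=2,3$, the nodes of $G^{(d)}$ are the connected induced subgraphs of $G$ on $d$ vertices, and two nodes are adjacent when they share $d-1$ vertices. As the walk requires, we take $G^{(d)}$ to be connected with at least one edge.

Let $d_y$ be the degree of a node $y$, and let $\theta(y,y')$ be the number of common neighbors of $y$ and $y'$. We write $H$ and $R$ for the numbers of nodes and edges of $G^{(d)}$, which are $|H^{(d)}|$ and $|R^{(d)}|$ in [1]. Thus $R=|E|$ when $d=1$. Put
$$S=\sum_y d_y^2 .$$

### 3.2 Expanded Markov Chain

The simple random walk on $G^{(d)}$ has stationary distribution $\pi(y)=d_y/(2R)$. A *state* is a walk $x=(z_1,\dots,z_l)$ in $G^{(d)}$. Its stationary probability is
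$$\pi_M(x)=\frac{\pi(z_1)}{d_{z_1}\cdots d_{z_{l-1}}}.$$

Let $h(x)=1$ if the nodes of $x$ together cover exactly three vertices of $G$ and these form a triangle. Otherwise let $h(x)=0$. A triangle arises from its six vertex orderings when $d=1$, from its six ordered pairs of distinct edges when $d=2$, and from one node when $d=3$. Hence $\sum_x h(x)=\alpha N$, where $\alpha=6,6,1$ respectively.

### 3.3 Sampling Model

The data are nodes $y_1,\dots,y_m$ and states $x_1,\dots,x_k$. We consider two ways of obtaining them.

- *Independent samples.* The $y_i$ are independent with law $\pi$, and the $x_i$ are independent with law $\pi_M$. The two families may depend on each other in any way. This is the model of the proof in [1].
- *A single walk.* The $y_i$ are consecutive nodes of a walk with $y_1\sim\pi$. Here $x_i=(y_i,\dots,y_{i+l-1})$ and $k=m-l+1$.

Fix an integer gap $1\le f<m$. Let $Q$ be the set of pairs $\{r,t\}\subseteq\{1,\dots,m\}$ with $|r-t|\ge f$, and let $n=|Q|=(m-f)(m-f+1)/2$. At least $f$ indices are at distance less than $f$ from any given index, counting the index itself. Therefore
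$$\text{each index lies in at most } m-f\le\sqrt{2n}\text{ pairs of }Q. \tag{1}$$

## 4 Estimators of $|E|$ and $N$

We recall the two estimators of [1] and then state their accuracy guarantee.

### 4.1 Estimator of $R$

Put $\Phi(y)=d_y$ and $\Psi(y,y')=\theta(y,y')/(d_yd_{y'})$. A node $z$ is a common neighbor of exactly $d_z^2$ ordered pairs. So for independent nodes with law $\pi$,
$$E[\Phi]=\frac{S}{2R},\qquad \mu:=E[\Psi]=\frac1{4R^2}\sum_{y,y'}\theta(y,y')=\frac{S}{4R^2}. \tag{2}$$
Thus $R=E[\Phi]/(2\mu)$, and the estimator is $\widehat R=\widehat\Phi/(2\widehat\Psi)$, where
$$\widehat\Phi=\frac1m\sum_{i=1}^m d_{y_i},\qquad \widehat\Psi=\frac1n\sum_{\{r,t\}\in Q}\Psi(y_r,y_t).$$
The outcome $\widehat\Psi=0$ counts as a failure.

### 4.2 Estimator of $N$

Put $T(x)=h(x)/(R\,\pi_M(x))$. This can be computed without knowing $R$, which cancels. Under $\pi_M$ we have $E[T]=\alpha N/R$, so
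$$N=\frac{E[\Phi]\,E[T]}{2\alpha\mu}. \tag{3}$$
The estimator is $\widehat N=\widehat\Phi\,\widehat T/(2\alpha\widehat\Psi)$, where $\widehat T=\frac1k\sum_{i=1}^kT(x_i)$.

### 4.3 Accuracy Analysis

Let $0<\epsilon\le1/2$ and $0<\delta\le1$, and write $\eta=\delta\epsilon^2$. Define
$$k_0=\frac{48}{\eta}\cdot\frac{\sum_x h(x)/\pi_M(x)-\alpha^2N^2}{\alpha^2N^2}=\frac{48}{\eta}\cdot\frac{Var[T]}{E[T]^2},$$
$$m_0=\frac{48}{\eta}\cdot\frac{\sum_y d_y^3/(2R)-(S/2R)^2}{(S/2R)^2}=\frac{48}{\eta}\cdot\frac{Var[\Phi]}{E[\Phi]^2},$$
$$n_0=\max\left\{\frac{384R^2}{\eta S},\ \left(\frac{384\sqrt2\,RH}{\eta S}\right)^2\right\}.$$
These are the thresholds of [1], with one difference. The threshold for $k$ printed there applies the factor 48 only to the sum. That threshold is larger than $k_0$, so the theorem below covers it.

**Theorem 1** (the bound of [1, Theorem 2]). *For independent samples with $k\ge k_0$, $m\ge m_0$ and $n\ge n_0$,*
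$$Pr\left[\,|\widehat N-N|\le\epsilon N\ \text{ and }\ |\widehat R-R|\le\epsilon R\,\right]\ge1-\delta. \tag{4}$$

*Proof.* See Appendix A. □

## 5 Accuracy on a Single Walk

The thresholds above do not reflect how fast the walk mixes. They are not sufficient for consecutive samples, even with the gap $f=2.5\%\,m$ used in [1].

**Proposition 2.** *Fix $0<\epsilon\le1/2$ and $0<\delta<1$, and let $d=1$. There is a sequence of connected graphs and sample sizes, with $f=m/40$, for which the conditions of [1, Theorem 2] hold but a single walk gives $Pr[\widehat N\ge N/2]\to0$.*

*Proof.* See Appendix B. □

The proof of Theorem 1 does extend to a single walk once mixing is accounted for. Let $P$ be the transition matrix of the walk on $G^{(d)}$.

**Theorem 3.** *Let $0<\epsilon\le 1/2$, $0<\delta\le1$ and $\beta=\eta/600$. Suppose that the integer $\tau\ge1$ satisfies*
$$|P^s(y,z)/\pi(z)-1|\le\beta\quad\text{for all nodes } y,z \text{ and all } s\ge\tau .$$
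*Then (4) holds for a single walk started from $\pi$, provided that*
$$f\ge\tau,\qquad k\ge10\tau k_0,\qquad m\ge10\tau m_0,\qquad n\ge(10\tau)^2n_0.$$

*Proof.* See Appendix C. □

## 6 Conclusion

For independent stationary samples, the sample size bound of Wu et al. follows from Chebyshev's inequality and one pointwise bound on the common-neighbor statistic. For a single stationary walk the bound fails as stated, and the same argument gives a valid replacement in terms of a uniform mixing time.

## Appendix

## A Proof of Theorem 1

*Proof.* It suffices to show that each of $A=\widehat T/E[T]$, $\widehat\Phi/E[\Phi]$ and $\widehat\Psi/\mu$ satisfies
$$E[(A-1)^2]\le\eta/48. \tag{5}$$
Indeed, Chebyshev's inequality then puts all three in $[1-\epsilon/4,\,1+\epsilon/4]$ with probability at least $1-3\cdot\delta/3$. On this event, (2) and (3) show that $\widehat R/R$ and $\widehat N/N$ lie between
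$$\frac{(1-\epsilon/4)^2}{1+\epsilon/4}\ge1-\epsilon\qquad\text{and}\qquad\frac{(1+\epsilon/4)^2}{1-\epsilon/4}\le1+\epsilon .$$

**Sample sizes $k$ and $m$.** By independence, $Var[\widehat T]=Var[T]/k$ and $Var[\widehat\Phi]=Var[\Phi]/m$. So (5) for these two averages is exactly the hypothesis $k\ge k_0$, $m\ge m_0$.

**Sample size $n$.** For $e=\{r,t\}\in Q$ write $\Psi_e=\Psi(y_r,y_t)$, and let $U=\sum_{e\in Q}\Psi_e=n\widehat\Psi$. Since $\theta(y,y')\le\min\{d_y,d_{y'}\}$, we have
$$\Psi_e\le\frac1{d_{y_j}}\le1\ \text{ for either } j\in e,\qquad E\Big[\frac1{d_{y_j}}\Big]=\sum_y\frac{\pi(y)}{d_y}=\frac H{2R}. \tag{6}$$

Fix $e$. In the sum $U$, replace $\Psi_e$ by 1, and replace each $\Psi_{\{i,j\}}$ with $i\in e$, $j\notin e$ by $1/d_{y_j}$. By (1), there are at most $2\sqrt{2n}$ terms of the latter kind. The resulting sum $U_e$ is at least $U$. It involves neither sample of $e$, so it is independent of $\Psi_e$. Hence
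$$E[U^2]\le\sum_{e\in Q}E[\Psi_eU_e]=\mu\sum_{e\in Q}E[U_e]\le n\mu\Big(n\mu+1+\sqrt{2n}\,\frac HR\Big).$$
Dividing by $E[U]^2=(n\mu)^2$ and using $\mu=S/(4R^2)$ gives
$$E\big[(\widehat\Psi/\mu-1)^2\big]\le\frac{4R^2}{nS}+\frac{4\sqrt2\,RH}{\sqrt n\,S}\le\frac\eta{96}+\frac\eta{96},$$
where each entry in the definition of $n_0$ bounds one of the two terms. This proves (5). □

## B Proof of Proposition 2

*Proof.* Join three copies of $K_q$ into a connected graph by two vertex-disjoint edges, and let $q\to\infty$. All degrees are $q-1$ or $q$, and
$$H=3q,\qquad R\sim\tfrac32q^2,\qquad S\sim3q^3,\qquad N=3\tbinom q3\sim\tfrac12q^3 .$$
Also $T(x)=2h(x)d_{z_2}\le2q$, while $E[T]=6N/R\sim2q$. So $m_0$ and both forms of the threshold for $k$ are $O(1)$, and $n_0=O(q)$. Take $f=\lceil q^{2/3}\rceil$ and $m=40f$. Then $k=m-2$ and $n=\Theta(q^{4/3})$, so all conditions hold for large $q$.

By stationarity, the walk visits an endpoint of a joining edge with probability at most $4mq/(2R)=O(q^{-1/3})$. Otherwise it stays in one clique, on vertices of degree $q-1$. In that case
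$$\widehat\Phi=q-1,\qquad\widehat T\le2(q-1),\qquad\widehat\Psi\ge\frac{q-2}{(q-1)^2}.$$
Therefore $\widehat N\le(q-1)^4/(6(q-2))\sim N/3$. □

## C Proof of Theorem 3

*Proof.* The reduction to (5) in Appendix A does not use independence, so we verify (5) again.

**Sample sizes $k$ and $m$.** Let $W_i\ge0$ denote $T(x_i)$ or $d_{y_i}$. If $j-i\ge\tau+2$, the nodes determining $W_j$ come at least $\tau$ steps after those determining $W_i$. The Markov property then gives $Cov(W_i,W_j)\le\beta E[W_1]^2$.

For each $i$ there are at most $2\tau+3\le5\tau$ indices $j$ with $|i-j|<\tau+2$, and for these $Cov(W_i,W_j)\le Var[W_1]$. An average of $p$ consecutive terms, with $p=k$ or $p=m$ respectively, therefore has relative variance at most
$$\frac{5\tau}{p}\cdot\frac{Var[W_1]}{E[W_1]^2}+\beta\le\frac\eta{96}+\frac\eta{600}<\frac\eta{48}.$$

**Sample size $n$.** Fix $e\in Q$, and call an index *near* if it is at distance less than $\tau$ from an index of $e$. There are at most $4\tau$ near indices. Form $U_e\ge U$ by two replacements:

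- Replace each term with two near indices by 1. There are at most $8\tau^2$ such terms.
- Replace each term with exactly one near index by $1/d_{y_j}$, where $j$ is its other index. By (1), there are at most $4\tau\sqrt{2n}$ such terms.

Since $f\ge\tau$, each term of the product $\Psi_eU_e$ involves at most four samples, which are pairwise at least $\tau$ steps apart. By the Markov property, their joint law is at most $(1+\beta)^3$ times that of independent samples. Using (6), we obtain
$$E[U^2]\le(1+\beta)^3\,n\mu\Big(n\mu+8\tau^2+2\tau\sqrt{2n}\,\frac HR\Big)=(1+\beta)^3(n\mu)^2(1+\gamma),$$
where $n\ge100\tau^2n_0$ gives
$$\gamma=\frac{32\tau^2R^2}{nS}+\frac{8\sqrt2\,\tau RH}{\sqrt n\,S}\le\frac\eta{1200}+\frac\eta{480}<\frac\eta{300}.$$

The gap $f\ge\tau$ also gives $E[U]\ge(1-\beta)n\mu$. Since $(1+\beta)^3\le1+4\beta\le2$, we conclude that
$$E\big[(\widehat\Psi/\mu-1)^2\big]\le(1+\beta)^3(1+\gamma)-2(1-\beta)+1\le6\beta+2\gamma\le\frac\eta{60}.$$
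This proves (5). □
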